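\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Exp}{\mathsf{E}}
\newcommand{\Tr}{{\mathrm{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lnoisy}{\succeq_{\mathrm{ln}}}

\title{Less Noisy Domination by Symmetric Channels:\\
Exact Thresholds via Channel Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a setting in which a $K$-ary input is observed either through a given
channel $V$ or through a symmetric channel (randomized response) with crossover
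probability $\delta$. Makur and Polyanskiy asked for the largest $\delta$ at which
the symmetric channel is less noisy than $V$, and gave bounds on it. We determine
this value for every finite channel $V$, in terms of the largest eigenvalues of $K$
explicit symmetric matrices. To this end we complete the second-moment matrix
$W(W^{-1}\odot W^{-1})$ of Pastore and Gastpar to a family of $K$ quadratic forms,
whereupon their data-processing inequality becomes a necessary and sufficient
condition for the less noisy order. We then derive the best possible guarantees in
terms of the smallest entry of $V$ and in terms of its local privacy level. For
additive noise on an Abelian group of order $K\geq 3$, we decide three conjectures
of Makur and Polyanskiy on the set of dominated noise laws: their inner and outer
bounds are both strict, and the set is strictly convex if and only if $K$ is prime.
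\end{abstract}

\section{Introduction}

A common way of analyzing a complicated observation model is to replace it by a
simple one that is at least as informative. Whatever cannot be inferred in the
simple model cannot be inferred in the original one either. The quality of such an
argument depends on the order in which the models are compared, and on finding the
noisiest simple model that still dominates.

The order that concerns us is the \emph{less noisy} order of \citet{KoMa77}. A
channel $W$ is less noisy than a channel $V$ if the output of $W$ carries at least
as much mutual information as the output of $V$ about every random variable
encoded into the input. This holds when $V$ is a degraded version of $W$, and in
many other cases too. Degradation can be tested by a linear program. The standard
characterizations of the less noisy order, such as the concavity criterion of
\citet{vD97}, range instead over all input distributions.

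Domination by an erasure channel is well understood. It is equivalent to a strong
data-processing inequality \citep{PoWu17}, whose optimal constant is that of the
best binary-input subchannel \citep{OrPo22}. \citet{MaPo18} initiated the study of
the next case, with the following main question (their Section~I-D):
\begin{quote}
Given a channel $V$ with $K$ inputs, how large can the crossover probability of a
$K$-ary symmetric channel be, if that channel is to be less noisy than $V$?
\end{quote}
They characterized the order through the $\chi^2$-divergence, and through a matrix
inequality that must hold at every input distribution. On the question itself they
obtained a sufficient condition in terms of the smallest entry of $V$, by way of
degradation. For additive noise they gave an inner and an outer bound on the set of
dominated noise laws. On numerical evidence, they suggested that both bounds are
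strict and that the set is strictly convex.

Later work has extended the $\chi^2$ characterization to operator convex divergences
\citep{Ma19} and studied quantum versions of the order \citep{HiRoFr22}. The order
has also been applied to partial information decomposition \citep{GoFi23} and to
reconstruction on hypertrees \citep{Gu26}. To our knowledge, the question above and
the three conjectures have remained open.

In the present work we settle them with an idea from private distribution
estimation. \citet{PaGa18} estimate a source distribution by applying $W^{-1}$ to
the type of the outputs of a square invertible mechanism $W$. They observe that the
second moments of this estimator are linear in the source distribution, with
coefficient matrix
\begin{equation}\label{eq:Phi}
  \Phi(W)=W(W^{-1}\odot W^{-1}),
\end{equation}
and they prove the entrywise data-processing inequality $\Phi(WW')\geq\Phi(W)$. It
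is the linearity that we exploit, since an inequality between linear functions need
only be checked at the vertices of the simplex.

There are several reasons for wanting the exact threshold. The first two were given
by \citet{MaPo18}.

\paragraph{Secrecy}
A wiretap channel has zero secrecy capacity exactly when the eavesdropper's channel
is less noisy than the legitimate one \citep{CsKo78}. The threshold is therefore the
level of symmetric noise at the eavesdropper above which secret communication is
possible.

\paragraph{Transfer of impossibility results}
The order tensorizes, so information bounds for symmetric observations carry over to
all dominated channels. We give an application to broadcasting on trees in
Section~\ref{ssec:trees}.

\paragraph{Local privacy}
On a binary alphabet, every $\epsilon$-private mechanism is a degraded version of
randomized response at level $\epsilon$ \citep{KaOhVi15}. This fails on larger
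alphabets, and one may ask at which level randomized response becomes less noisy than
all of them.

\medskip
Our contributions are the following:
\begin{itemize}
  \item We determine the threshold of every finite channel as an explicit eigenvalue
  (Theorem~\ref{thm:threshold}). This rests on a test for the less noisy order that
  consists of $K$ matrix inequalities when the dominating channel is invertible
  (Theorem~\ref{thm:general} and Corollary~\ref{cor:square}).
  \item We find the exact worst-case threshold over channels with a given lower bound
  on their entries, and over $\epsilon$-private mechanisms
  (Theorems~\ref{thm:entry} and~\ref{thm:private}).
  \item For additive noise, we prove that the bounds of Makur and Polyanskiy are both
  strict, and that strict convexity holds for groups of prime order and fails for all
  others (Theorem~\ref{thm:region}).
\end{itemize}

Some ingredients are not new. The duality between the $\chi^2$-divergence and the
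variance of unbiased estimators goes back to \citet{Ba49} and \citet{ChRo51}. As we
recall it, the proof by \citet{MaPo18} that one symmetric channel dominates another
already inverts the information matrices of that pair and reduces to point masses.
We also recall signed, variance-reducing maps being used as certificates for the
quantum order by \citet{ZhWa26}. The prime case of Theorem~\ref{thm:region} uses the
uncertainty principle of \citet{Ta05}.

\section{Notation}

Distributions are row vectors, and real functions on an alphabet are column vectors.
We write $[K]=\{1,\dotsc,K\}$ and assume $K\geq2$. The all-ones column vector is
$\one$, the uniform distribution is $u$, and the point mass at $k$ is $e_k$. The sign
`$\odot$' denotes the entrywise product, and $f^2=f\odot f$. The variance of $f$
under $p$ is
\begin{equation}\label{eq:var}
  \var_p(f)=pf^2-(pf)^2=\min_{\mu}\sum_i p_i(f_i-\mu)^2=\sum_{i<j}p_ip_j(f_i-f_j)^2 .
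\end{equation}
Inequalities between vectors are entrywise, and $A\preceq B$ means that $B-A$ is
positive semidefinite. A channel is a finite row-stochastic matrix with $K$ rows and
no zero column. The $k$-th row of $W$ is $W_k$.

\section{Problem description}

\subsection{Channel orders}

Let $Y$ and $Z$ be the outputs of $W$ and $V$ on input $X$. We write $W\lnoisy V$, and
say that $W$ \emph{dominates} $V$, if $I(U;Y)\geq I(U;Z)$ for every Markov chain
$U\to X\to(Y,Z)$. Each of the following is equivalent to $W\lnoisy V$, by
\citet{KoMa77} and \citet[Theorem~1]{MaPo18}, respectively:
\begin{align}
  D(pW\Vert qW)&\geq D(pV\Vert qV) &&\text{for all distributions $p,q$,}\label{eq:KL}\\
  \chi^2(pW\Vert qW)&\geq \chi^2(pV\Vert qV) &&\text{for all distributions $p,q$.}\label{eq:chi}
\end{align}
We call $V$ a \emph{degraded} version of $W$ if $V=WW'$ for a stochastic matrix $W'$.

\subsection{Symmetric channels}

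It is convenient to parametrize the symmetric channels as
\begin{equation}\label{eq:S}
  S_x=\frac{xI+\one\one^\Tr}{x+K},\qquad
  S_x^{-1}=\frac{(x+K)I-\one\one^\Tr}{x}\qquad(0<x<\infty).
\end{equation}
The total crossover probability and the second eigenvalue of $S_x$ are
\begin{equation}\label{eq:param}
  \delta=\frac{K-1}{x+K},\qquad \lambda=\frac{x}{x+K}.
\end{equation}
This is the step mechanism of \citet{PaGa18} with privacy level $\log(1+x)$. The
limiting cases are the useless channel $S_0$ and the identity $S_\infty$.

\subsection{Three problem formulations}

\subsubsection{Threshold problem}

Given $V$, we seek the largest $\delta\in[0,\frac{K-1}{K}]$ for which the symmetric
channel dominates $V$. We denote it by $\delta^\star(V)$, and the corresponding
parameters in~\eqref{eq:param} by $x^\star(V)$ and $\lambda^\star(V)$.

\subsubsection{Worst-case problem}

Suppose that $V$ is only known to belong to some class. We seek the symmetric channels
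that dominate the whole class. \citet[Theorem~2]{MaPo18} show that every $K\times K$
channel with entries at least $\nu$ is a degraded version of the symmetric channel if
\begin{equation}\label{eq:MP}
  \delta\leq\frac{\nu}{1-(K-1)\nu+\frac{\nu}{K-1}},
  \qquad\text{that is,}\qquad x\geq\frac{(K-1)(1-K\nu)}{\nu}.
\end{equation}
This is optimal for degradation. We will see that it is not optimal for the less noisy
order.

\subsubsection{Region problem}

Let the alphabet be an Abelian group $G$ of order $K\geq3$. A noise law $v$ on $G$
defines the circulant channel $V_{j,\ell}=v(\ell-j)$. For fixed $x\in(0,\infty)$, we
seek the shape of
\begin{equation}
  \mathcal{L}=\{v\colon S_x\lnoisy V\}.
\end{equation}
Let $w$ and $\tilde w$ be the distributions proportional to $(1+x,1,\dotsc,1)$ and to
$(1,1+x,\dotsc,1+x)$, where the first entry belongs to $0\in G$. Thus $w$ is the noise
law of $S_x$. Let $\mathcal{D}$ be the convex hull of the translates of $w$, let
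$\mathcal{P}$ be the convex hull of the translates of both $w$ and $\tilde w$, and let
$\mathcal{B}$ be the set of distributions $v$ with
$\lVert v-u\rVert_2\leq\lVert w-u\rVert_2$. By \citet[Theorem~3]{MaPo18}, the set
$\mathcal{L}$ is closed and convex, $\mathcal{D}$ is the set of degraded noise laws, and
\begin{equation}\label{eq:inclusions}
  \mathcal{D}\subsetneq\mathcal{P}\subseteq\mathcal{L}\subseteq\mathcal{B}.
\end{equation}
The conjectures, stated directly after that theorem, are that the last two inclusions
are strict and that $\mathcal{L}$ is strictly convex. The latter means that its boundary
contains no segment. Boundaries and interiors are taken in the affine hull of the simplex.

\section{Data processing theorems}

A function $g$ of the output of $V$ is an unbiased estimator of the function $Vg$ of the
input. The first theorem compares channels through the second moments of such estimators.

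\begin{theorem}[General form]\label{thm:general}
Let $W$ and $V$ be channels, where $W$ has $M$ outputs, and put $m=M-\rank W$. The
following are equivalent:
\begin{enumerate}
  \item[(a)] $W\lnoisy V$;
  \item[(b)] for every $g$ and every distribution $q$ with at most $m+1$ non-zero
  entries, there is an $f$ with $Wf=Vg$ and $qWf^2\leq qVg^2$;
  \item[(c)] for every $g$ there is an $f$ with $Wf=Vg$ and $Wf^2\leq Vg^2$.
\end{enumerate}
For no $m\geq1$ can the number $m+1$ in (b) be replaced by $m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

An erasure channel has $m=1$, so that two-point distributions suffice, in agreement with
\citet{OrPo22}. An invertible channel has $m=0$. For such a channel, define
\begin{equation}
  \Phi^{(k)}(W)=(W^{-1})^\Tr\diag(W_k)\,W^{-1},\qquad k\in[K].
\end{equation}
The diagonal of $\Phi^{(k)}(W)$ is the $k$-th row of the matrix $\Phi(W)$
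in~\eqref{eq:Phi}.

\begin{corollary}[Invertible channels]\label{cor:square}
Let $W$ be invertible. Then $W\lnoisy V$ if and only if
\begin{equation}\label{eq:LMI}
  V^\Tr\Phi^{(k)}(W)V\preceq\diag(V_k)\qquad\text{for all $k\in[K]$},
\end{equation}
or equivalently,
\begin{equation}\label{eq:vartest}
  \var_{W_k}(W^{-1}Vg)\leq\var_{V_k}(g)\qquad\text{for all $k\in[K]$ and all $g$}.
\end{equation}
If $V$ is also invertible, the condition reads $\Phi^{(k)}(W)\preceq\Phi^{(k)}(V)$ for
all $k$.
\end{corollary}
\begin{proof}
The only solution of $Wf=Vg$ is $f=W^{-1}Vg$, so Theorem~\ref{thm:general}(c)
is~\eqref{eq:LMI}. Subtracting $(W_kf)^2=(V_kg)^2$ from the second moments
gives~\eqref{eq:vartest}. The last claim follows by congruence with $V^{-1}$.
\end{proof}

\begin{remark}
Taking diagonals with $V=WW'$ recovers the inequality $\Phi(WW')\geq\Phi(W)$ of
\citet{PaGa18}. Their inequality thus holds for every less noisy pair of invertible
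channels, and it characterizes such pairs once the off-diagonal entries are kept.
\end{remark}

\section{Threshold of a given channel}

Let $h$ be a function of the input. By~\eqref{eq:S}, the function $S_x^{-1}h$ differs
from $\frac{x+K}{x}h$ by a constant. The last expression in~\eqref{eq:var} therefore
gives
\begin{equation}\label{eq:Lambda}
  \Lambda_k(h)\triangleq\var_{(S_x)_k}(S_x^{-1}h)
  =\frac1x\sum_{j}(h_j-h_k)^2+\frac1{x^2}\sum_{i<j}(h_i-h_j)^2 .
\end{equation}
For a channel $V$ with positive entries, define
\begin{equation}
  B_k=(V-\one V_k)\diag(V_k)^{-1/2},\qquad
  C_k=\sqrt K\,(V-\one uV)\diag(V_k)^{-1/2}.
\end{equation}
The following theorem answers the question of Makur and Polyanskiy.

\begin{theorem}[Exact threshold]\label{thm:threshold}
Let $V$ be any channel, let $0<x<\infty$, and put $A=S_x^{-1}V$. The following are
equivalent:
\begin{enumerate}
  \item[(a)] $S_x\lnoisy V$;
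  \item[(b)] $\Lambda_k(Vg)\leq\var_{V_k}(g)$ for all $k$ and all $g$;
  \item[(c)] $A^\Tr A\preceq(x+K)\diag(V_k)$ for all $k$.
\end{enumerate}
If $V$ has a zero entry, then $\delta^\star(V)=0$. Otherwise, $S_x\lnoisy V$ if and only
if $x\geq x^\star(V)$, where
\begin{equation}\label{eq:xstar}
  x^\star(V)=\max_{k\in[K]}\lambda_{\max}
  \begin{bmatrix}B_k^\Tr B_k&C_k^\Tr\\ C_k&0\end{bmatrix},
  \qquad
  \delta^\star(V)=\frac{K-1}{x^\star(V)+K}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

\begin{remark}
Degradation requires all entries of $A$ to be non-negative. By (c), the less noisy order
requires only a bound on $K$ weighted operator norms of the same matrix.
\end{remark}

\begin{remark}
For $K=2$ we have $\Lambda_k(h)=(x+1)(h_1-h_2)^2/x^2$. Optimizing over $g$ in (b) shows
that the binary symmetric channel dominates $V$ if and only if
\[
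  \max\bigl\{\chi^2(V_1\Vert V_2),\chi^2(V_2\Vert V_1)\bigr\}
  \leq\frac{x^2}{x+1}=\frac{(1-2\delta)^2}{\delta(1-\delta)} .
\]
\end{remark}

\section{Worst-case thresholds}

Both results of this section involve the function
\begin{equation}
  \xi(T)=\max_{n\in[K-1]}\frac{nT+\sqrt{n^2T^2+4n(K-n)T}}{2},\qquad T>0.
\end{equation}
For $x>0$, the inequality $x\geq\xi(T)$ is equivalent to
\begin{equation}\label{eq:A}
  T\,n(x+K-n)\leq x^2\qquad\text{for all $n\in[K-1]$}.
\end{equation}

\subsection{Channels with entries bounded below}

Fix $L\geq2$ and $0<\nu<1/L$. Let $\mathcal{V}_\nu$ be the set of $K\times L$ channels
whose entries are all at least $\nu$. Put
\begin{equation}\label{eq:constants}
  \theta=1-L\nu,\qquad
  T=\frac{\theta^2(\theta+2\nu)}{\nu(\theta+\nu)},\qquad
  \gamma=\frac{\theta+\nu}{\theta+3\nu},\qquad
  R=\frac{2\nu x^2}{(K-1)\theta^2}.
\end{equation}

\begin{theorem}[Minimum-entry criterion]\label{thm:entry}
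Let $z=0$ if $K$ is odd and $z=1/(K-1)$ if $K$ is even. The channel $S_x$ dominates every
channel in $\mathcal{V}_\nu$ if and only if $x\geq\xi(T)$ and, when $L\geq3$,
\begin{equation}\label{eq:B}
  (1-z^2)\,\frac{x+K}{R}+z^2\,\frac{\gamma(x+1)}{\gamma R-x-1}\leq1 .
\end{equation}
The condition $x\geq\xi(T)$ implies that the last fraction lies in $(0,1]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:entry}.
\end{proof}

For odd $K$, condition~\eqref{eq:B} is the quadratic inequality
$(K-1)\theta^2(x+K)\leq2\nu x^2$. In the following remarks we take $L=K$, so that the
earlier condition~\eqref{eq:MP} reads $x\geq(K-1)\theta/\nu$.

\begin{remark}
For $K=5$ and $\nu=0.15$, the largest admissible crossover probability is approximately
$0.497$, whereas~\eqref{eq:MP} gives approximately $0.343$.
\end{remark}

\begin{remark}
Let $\theta$ be fixed and $K\to\infty$. Then $\xi(T)\sim K\theta^2/\nu$, and at
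$x=\xi(T)$ we have $(x+K)/R\to1/2$, so that~\eqref{eq:B} holds. The optimal crossover
probability thus exceeds~\eqref{eq:MP} by a factor tending to $1/\theta$. If instead $K$
is fixed and even and $\theta\to0$, then $\xi(T)\sim\theta K\sqrt{K/2}$ and
$(x+K)/R\to(K-1)/K$. The optimal $x$ is then smaller than in~\eqref{eq:MP} by a factor
tending to $(K-1)\sqrt{2/K}$.
\end{remark}

\begin{remark}
Condition~\eqref{eq:B} cannot be omitted. For odd $K\to\infty$ and $\theta=K^{-3/4}$ we
have $\xi(T)\sim K\sqrt T/2$, whereas~\eqref{eq:B} requires $x\geq(1+o(1))K\sqrt{T/2}$.
\end{remark}

\subsection{Locally private mechanisms}

A channel $V$ is $\epsilon$-private if $V_{k,\ell}\leq e^\epsilon V_{k',\ell}$ for all
$k,k',\ell$. Its number of outputs is unrestricted.

\begin{theorem}[Privacy criterion]\label{thm:private}
Let $\epsilon>0$. The channel $S_x$ dominates every $\epsilon$-private channel with $K$
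inputs if and only if
\begin{equation}
  x\geq\xi\bigl(e^{-\epsilon}(e^\epsilon-1)^2\bigr).
\end{equation}
The worst case is attained by a mechanism with two outputs.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:private}.
\end{proof}

For comparison, \eqref{eq:S} shows that $S_x^{-1}V\geq0$ for all $\epsilon$-private $V$
exactly when $x\geq(K-1)(e^\epsilon-1)$. The two thresholds agree for $K=2$. For even $K$
and $\epsilon\to0$, the less noisy threshold is asymptotic to $K\epsilon/2$ and the
degradation threshold to $(K-1)\epsilon$.

\section{Additive noise channels}

For a character $\chi$ of $G$, write $\hat v(\chi)=\sum_{y\in G}v(y)\chi(y)$, so that
$V\chi=\hat v(\chi)\chi$. Let $\rho(v)$ be the maximum of $|\hat v(\chi)|$ over the
non-trivial characters. Note that $\hat w(\chi)=\lambda$ for all such characters.

\subsection{Shape of the domination region}

\begin{theorem}[Domination region]\label{thm:region}
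Let $G$ be an Abelian group of order $K\geq3$ and let $0<x<\infty$.
\begin{enumerate}
  \item[(i)] A noise law $v$ belongs to $\mathcal{L}$ if and only if
  $V^\Tr S_x^{-2}V\preceq(x+K)\diag(v)$. In that case $\rho(v)\leq\lambda$.
  \item[(ii)] The set $\mathcal{L}$ is strictly convex if and only if $K$ is prime.
  \item[(iii)] Both inclusions $\mathcal{P}\subseteq\mathcal{L}\subseteq\mathcal{B}$ are
  strict. The only points of $\mathcal{L}$ with
  $\lVert v-u\rVert_2=\lVert w-u\rVert_2$ are the $K$ translates of $w$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:region}.
\end{proof}

Primality enters as follows. A segment in the boundary of $\mathcal{L}$ yields two
non-zero functions on $G$ whose supports are disjoint, and whose Fourier transforms also
have disjoint supports. On a group of prime order there is no such pair.

\subsection{Broadcasting on trees}\label{ssec:trees}

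Consider a rooted tree with labels in $G$, in which each child receives the label of its
parent plus independent noise of law $v$. In a general network, making one channel less
noisy need not make the end-to-end channel less noisy \citep[Section~I-B]{MaPo18}. Here
it does, because circulant matrices commute.

\begin{lemma}\label{lem:tree}
If $S_x\lnoisy V$, then on every finite rooted tree the channel from the root to the
leaves with noise $w$ dominates the one with noise $v$. Moreover, for fixed $K$ and
uniformly in $v$,
\begin{equation}\label{eq:lambdastar}
  \lambda^\star(V)=\rho(v)+O\bigl(\rho(v)^2\bigr)\qquad\text{as $\rho(v)\to0$.}
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

Reconstruction is said to be impossible on the $d$-ary tree if the mutual information
between a uniform root and the labels at depth $n$ tends to zero. It is possible whenever
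$d\rho(v)^2>1$ \citep{KeSt66}. For $K\in\{3,4\}$ and all sufficiently large $d$, it is
impossible for the symmetric channel whenever $d\lambda^2<1$ \citep{Sl11,MoSlSo23}. This
extends to all additive noise, up to a vanishing loss.

\begin{corollary}
There are constants $C$ and $d_0$ such that, for $d\geq d_0$ and every noise law $v$ on a
group of order $3$ or $4$, reconstruction on the $d$-ary tree is impossible whenever
$d\rho(v)^2\leq1-C/\sqrt d$.
\end{corollary}
\begin{proof}
The hypothesis gives $\rho(v)\leq1/\sqrt d$. By~\eqref{eq:lambdastar}, there is a $c>0$
such that $\lambda^\star(V)\leq\rho(v)(1+c/\sqrt d)$ for large $d$. With $C=3c$ we get
$d\lambda^\star(V)^2<1$. The claim follows from the symmetric case and
Lemma~\ref{lem:tree}, the case $v=u$ being trivial.
\end{proof}

For $G=\mathbb{Z}_2\times\mathbb{Z}_2$ this covers Kimura's three-parameter substitution
model. Degradation would not give the result: the noise law with non-trivial Fourier
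coefficients $(\rho,\rho,0)$ is a degraded version of $S_x$ only if $\lambda\geq2\rho$.

\section{Conclusion}

We have determined the noisiest symmetric channel that dominates a given channel, by
comparing the second moments of inverse-channel estimators one input at a time. The same
comparison gave exact worst-case thresholds for two classes of channels and decided the
conjectures of Makur and Polyanskiy on additive noise.

Several questions remain. For groups of composite order we have exhibited flat pieces of
the boundary of $\mathcal{L}$ without classifying them. The reverse problem, in which $V$
is to dominate a symmetric channel, is solved by Corollary~\ref{cor:square} for invertible
$V$, but for channels with many outputs Theorem~\ref{thm:general} gives no closed form.
Our method also says nothing about the threshold in the weaker \emph{more capable} order.

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

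\emph{(a) implies (b).} Fix $g$, and first let $q$ have full support. Then $qW$ and $qV$
are positive. For row vectors $y$ define
$\lVert y\rVert_W^2=\sum_\ell y_\ell^2/(qW)_\ell$, and likewise $\lVert y\rVert_V$.

Let $c$ be a row vector with zero sum. Applying~\eqref{eq:chi} to $p=q+\eta c$ for small
$\eta>0$ gives $\lVert cV\rVert_V\leq\lVert cW\rVert_W$. Adding $\sigma q$ to $c$ adds
$\sigma^2$ to both squared norms, so this inequality holds for every
$c\in\mathbb{R}^K$. By the Cauchy--Schwarz inequality,
\[
  |cVg|\leq\lVert cV\rVert_V\sqrt{qVg^2}\leq\lVert cW\rVert_W\sqrt{qVg^2}.
\]
Hence $cW\mapsto cVg$ is a well-defined linear form on the row space of $W$, of norm at
most $\sqrt{qVg^2}$. Extend it by zero on the orthogonal complement with respect to
$\lVert\cdot\rVert_W$, and write the extension as $y\mapsto yf$. Its norm is
$\sqrt{qWf^2}$. Thus $Wf=Vg$ and $qWf^2\leq qVg^2$.

In particular, $F=\{f\colon Wf=Vg\}$ is a non-empty affine space of dimension $m$. For an
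arbitrary distribution $q$, put
\[
  \psi_k(f)=W_kf^2-V_kg^2,\qquad \phi(q)=\min_{f\in F}\sum_kq_k\psi_k(f).
\]
The minimum is attained, because the objective is a convex quadratic that is bounded
below. The function $\phi$ is finite and concave, and we have shown that it is
non-positive at distributions of full support. For any $q$ and $0<\eta<1$ it follows that
\[
  (1-\eta)\phi(q)+\eta\phi(u)\leq\phi\bigl((1-\eta)q+\eta u\bigr)\leq0 .
\]
Letting $\eta\to0$ gives $\phi(q)\leq0$, which proves (b).

\emph{(b) implies (c).} By (b), the space $F$ is non-empty. As $W$ has no zero column,
$\max_k\psi_k$ is coercive, so it attains its minimum $\tau$ over $F$ at some $f^\star$.
Consider the gradients at $f^\star$, taken within $F$, of those $\psi_k$ for which
$\psi_k(f^\star)=\tau$. Their convex hull contains zero, since otherwise a separating
direction would decrease all these functions at once. By Carath\'eodory's theorem, zero is
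a convex combination of at most $m+1$ of the gradients. Let $q$ be the vector of weights.
The convex function $\sum_kq_k\psi_k$ is stationary on $F$ at $f^\star$, so its minimum
over $F$ equals $\tau$. By (b), $\tau\leq0$, which is (c).

\emph{(c) implies (a).} For distributions $P$ and $Q$ we have
$1+\chi^2(P\Vert Q)=\sup_g(2Pg-Qg^2)$, also when this is infinite. Given $g$, take $f$ as
in (c). Then
\[
  2pVg-qVg^2\leq2pWf-qWf^2\leq1+\chi^2(pW\Vert qW),
\]
and the supremum over $g$ gives~\eqref{eq:chi}.

\emph{Sharpness.} Let $W$ have inputs $0,1,\dotsc,m+1$ and outputs $i$ and $i'$ for
$i\in[m+1]$. Input $0$ produces a uniform unprimed output. Input $i\geq1$ produces $i$ with
probability $2/3$ and $i'$ with probability $1/3$. There are $2m+2$ outputs and the rank is
$m+2$.

Let $h$ be the indicator of input $0$. Then $Wf=h$ if and only if $f_{i'}=-2f_i$ for all
$i$ and the $f_i$ have average $1$. For such $f$ we have $W_if^2=2f_i^2$, so
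$\max_kW_kf^2\geq2$. On the other hand, for any $j\in[m+1]$ we may take $f_j=1+m\eta$ and
$f_i=1-\eta$ for $i\neq j$. This gives $W_0f^2=1+m\eta^2$, and $W_if^2=t$ for
$i\notin\{0,j\}$, where $t=2(1-\eta)^2$. Fix $\eta>0$ so small that $1+m\eta^2\leq t<2$.

Let $g=(\sqrt t,-\sqrt t)^\Tr$, and let $V$ be the channel with two outputs for which
$Vg=h$. Then $Vg^2=t\one$, so (c) fails. However, a distribution $q$ with at most $m$
non-zero entries vanishes at some $j\in[m+1]$, and the corresponding $f$ satisfies
$qWf^2\leq t=qVg^2$. Every other function on the outputs of $V$ has the form $ag+b\one$.
Replacing $(f,g)$ by $(af+b\one,ag+b\one)$ preserves $Wf=Vg$ and multiplies $Wf^2-Vg^2$ by
$a^2$. Hence (b) holds with $m$ in place of $m+1$. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

The equivalence of (a) and (b) is~\eqref{eq:vartest} combined with~\eqref{eq:Lambda}.

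By~\eqref{eq:LMI}, condition (a) also says that for all $k$ and $g$, with $f=Ag$,
\begin{equation}\label{eq:shift}
  xf_k^2+\lVert f\rVert_2^2\leq(x+K)V_kg^2 .
\end{equation}
Dropping the first term gives (c). Conversely, assume (c). The right side
of~\eqref{eq:shift} minus the left side equals
$(x+K)\bigl(\var_{V_k}(g)-\Lambda_k(Vg)\bigr)$, which does not change when a constant is
added to $g$. Since $A\one=\one$, we can choose the constant so that $f_k=0$.
Then~\eqref{eq:shift} follows from (c).

Suppose that $V_{k,\ell}=0$, and let $g$ be the indicator of $\ell$. Then
$\var_{V_k}(g)=0$. The function $Vg$ is not constant, because column $\ell$ is not zero.
Hence (b) fails for every $x\in(0,\infty)$. The channel $S_0$ does not dominate $V$ either,
as the rows of $V$ are not all equal. Thus $\delta^\star(V)=0$.

Now let $V$ be positive. Since $\Lambda_k(Vg)$ does not change when a constant is added to
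$g$, condition (b) is equivalent to $\Lambda_k(Vg)\leq V_kg^2$ for all $k$ and $g$. With
$h=Vg$ and $y=\diag(V_k)^{1/2}g$ we have
\[
  \lVert y\rVert_2^2=V_kg^2,\qquad
  \lVert B_ky\rVert_2^2=\sum_j(h_j-h_k)^2,\qquad
  \lVert C_ky\rVert_2^2=K\sum_j(h_j-uh)^2=\sum_{i<j}(h_i-h_j)^2 .
\]
So (b) says that $xI-B_k^\Tr B_k-x^{-1}C_k^\Tr C_k\succeq0$ for all $k$. This matrix is the
Schur complement of the lower right block in
\[
  \begin{bmatrix}xI-B_k^\Tr B_k&-C_k^\Tr\\-C_k&xI\end{bmatrix}.
\]
For $x>0$, condition (b) is therefore equivalent to $x$ being at least the maximum
in~\eqref{eq:xstar}. That maximum is non-negative. It vanishes exactly when all rows of $V$
are equal, which is exactly when $S_0\lnoisy V$. \qed

\section{Proof of Theorem~\ref{thm:entry}}\label{app:entry}

By Theorem~\ref{thm:threshold}, we must decide whether
\begin{equation}\label{eq:gap}
  \Lambda_k(Vg)-\var_{V_k}(g)\leq0
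\end{equation}
for all $V\in\mathcal{V}_\nu$, all $k$ and all non-constant $g$. For fixed $k$ and $g$, the
left side is convex in $V$, since $\Lambda_k$ is a positive semidefinite quadratic form and
the variance is concave in the distribution. Its maximum is thus attained at a vertex of
$\mathcal{V}_\nu$, that is, at a channel with rows
\[
  V_j=\nu\one^\Tr+\theta e_{\pi(j)},\qquad \pi\colon[K]\to[L].
\]
For such a channel, $h=Vg$ has entries $h_j=\theta g_{\pi(j)}$ up to a common constant. A
row $j\neq k$ enters~\eqref{eq:gap} only through $h_j$, and $\Lambda_k$ is convex in $h_j$.
We may therefore assume that $\pi(j)\in\{b_+,b_-\}$ for all $j\neq k$, where $b_+$ and
$b_-$ are a fixed maximizer and a fixed minimizer of $g$. Put $a=\pi(k)$. According to
whether or not $a\in\{b_+,b_-\}$, we are left with one of the following two families. Both
lie in $\mathcal{V}_\nu$, so it is necessary and sufficient that~\eqref{eq:gap} hold on
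both for every $g$.

\emph{Two symbols.} Here $n\in[K-1]$ inputs are mapped to a symbol $b\neq a$, and the rest
to $a$. (If all inputs are mapped to $a$, there is nothing to prove.) Normalize $g_a=0$ and
put $s=g_b$. By~\eqref{eq:Lambda},
\[
  \Lambda_k(Vg)=\frac{\theta^2}{x^2}\,n(x+K-n)\,s^2 .
\]
By~\eqref{eq:var}, the minimum of $\var_{V_k}(g)$ over the other coordinates of $g$ is
\[
  \min_\mu\bigl\{(\theta+\nu)\mu^2+\nu(s-\mu)^2\bigr\}
  =\frac{\nu(\theta+\nu)}{\theta+2\nu}\,s^2 .
\]
This family therefore gives exactly~\eqref{eq:A}, that is, $x\geq\xi(T)$. With the
constants~\eqref{eq:constants}, the case $n=K-1$ of~\eqref{eq:A} reads
\begin{equation}\label{eq:last}
  (1+\gamma)(x+1)\leq\gamma R .
\end{equation}
This proves the last sentence of the theorem. We assume~\eqref{eq:A} from now on.

\emph{Three symbols.} This family exists only if $L\geq3$. Input $k$ is mapped to $a$, and
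$n_\pm$ other inputs are mapped to $b_\pm$, where $a,b_+,b_-$ are distinct and
$n_++n_-=K-1$. Write $n_\pm=(K-1)(1\pm\zeta)/2$, $g_a=0$ and $g_{b_\pm}=c\pm s$. Then
\begin{align*}
  \sum_j(h_j-h_k)^2&=\theta^2(K-1)\bigl[(c+\zeta s)^2+(1-\zeta^2)s^2\bigr],\\
  \sum_{i<j}(h_i-h_j)^2&=\sum_j(h_j-h_k)^2+\theta^2(K-1)^2(1-\zeta^2)s^2 .
\end{align*}
The minimum of $\var_{V_k}(g)$ over the other coordinates of $g$ is
\[
  2\nu s^2+\min_\mu\bigl\{(\theta+\nu)\mu^2+2\nu(c-\mu)^2\bigr\}=2\nu(s^2+\gamma c^2).
\]
Hence~\eqref{eq:gap} holds for every $g$ if and only if
\begin{equation}\label{eq:ternary}
  (x+1)(c+\zeta s)^2+(x+K)(1-\zeta^2)s^2\leq R(s^2+\gamma c^2)
  \qquad\text{for all $c,s$.}
\end{equation}
By~\eqref{eq:last} we have $\gamma R>x+1$, so that
\[
  \max_c\bigl\{(x+1)(c+\zeta s)^2-\gamma Rc^2\bigr\}
  =\frac{(x+1)\gamma R}{\gamma R-x-1}\,\zeta^2s^2 .
\]
Thus~\eqref{eq:ternary} is equivalent to~\eqref{eq:B} with $\zeta$ in place of $z$. The left
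side of that inequality is affine in $\zeta^2$, and the inequality holds at $\zeta^2=1$
by~\eqref{eq:last}. It therefore holds for all admissible $\zeta=(n_+-n_-)/(K-1)$ if and
only if it holds for the smallest admissible $|\zeta|$, which is $z$. \qed

\section{Proof of Theorem~\ref{thm:private}}\label{app:private}

Put $r=e^\epsilon$ and $T=(r-1)^2/r$. For $L=2$ and $\nu=1/(r+1)$, all channels in
$\mathcal{V}_\nu$ are $\epsilon$-private, and~\eqref{eq:constants} gives this same value of
$T$. Theorem~\ref{thm:entry} thus shows that $x\geq\xi(T)$ is necessary, already for
mechanisms with two outputs. For sufficiency we need the following bound.

\begin{lemma}\label{lem:threepoint}
Let $V$ be $\epsilon$-private and $h=Vg$. If $a=h_i-h_k\geq0$ and $b=h_k-h_j\geq0$, then
\[
  r(a^2+b^2)+2ab\leq(r-1)^2\var_{V_k}(g).
\]
\end{lemma}
\begin{proof}
By exchanging $i$ with $j$ and $g$ with $-g$ if necessary, we may assume $a\geq b$. All
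expectations are under $V_k$, which is positive. The functions
$X_\ell=V_{i,\ell}/V_{k,\ell}-1$ and $Y_\ell=V_{j,\ell}/V_{k,\ell}-1$ have mean zero, and
$\Exp[Xg]=a$, $\Exp[Yg]=-b$.

Positive numbers $s,t$ with ratio in $[1/r,r]$ satisfy $(rs-t)(rt-s)\geq0$, that is,
$(s-t)^2\leq Tst$. We apply this to each pair among $1$, $1+X$ and $1+Y$ and take
expectations:
\begin{equation}\label{eq:moments}
  \Exp X^2\leq T,\qquad \Exp Y^2\leq T,\qquad \Exp\bigl[X^2+Y^2-(2+T)XY\bigr]\leq T .
\end{equation}
Put $\alpha=ra+b$ and $\beta=a+rb$, so that $\alpha\geq\beta\geq0$. The left side of the
claim is
\[
  N\triangleq\alpha a+\beta b=\Exp[(\alpha X-\beta Y)g].
\]
Let $c=2\alpha\beta/(2+T)$, which lies in $[0,\alpha^2]$. By~\eqref{eq:moments},
\begin{align*}
  \Exp(\alpha X-\beta Y)^2
  &=c\Exp\bigl[X^2+Y^2-(2+T)XY\bigr]+(\alpha^2-c)\Exp X^2+(\beta^2-c)\Exp Y^2\\
  &\leq T\bigl(\alpha^2+\max\{\beta^2-c,0\}\bigr).
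\end{align*}
Since $2+T=(r^2+1)/r$, we have
\[
  \beta^2-c=\frac{(r^2-1)(r^2b^2-a^2)}{r^2+1}\leq(r^2-1)b^2,
  \qquad \alpha^2+(r^2-1)b^2=rN .
\]
Hence $\Exp(\alpha X-\beta Y)^2\leq TrN=(r-1)^2N$. The Cauchy--Schwarz inequality now gives
$N^2\leq(r-1)^2N\var_{V_k}(g)$.
\end{proof}

Assume~\eqref{eq:A}. Let $V$ be $\epsilon$-private, fix $k$ and $g$, and put $h=Vg$,
$a=\max_jh_j-h_k$ and $b=h_k-\min_jh_j$. By convexity, we can move each $h_j$ with
$j\neq k$ to one of the endpoints $h_k+a$ and $h_k-b$ without decreasing $\Lambda_k(h)$. If
these endpoints receive $n_+$ and $n_-$ coordinates, where $n_++n_-=K-1$,
then~\eqref{eq:Lambda} gives
\begin{equation}\label{eq:endpoints}
  \Lambda_k(h)\leq\frac{n_+(x+K-n_+)}{x^2}\,a^2+\frac{n_-(x+K-n_-)}{x^2}\,b^2+2\sigma^2ab,
  \qquad\sigma=\frac{\sqrt{n_+n_-}}{x}.
\end{equation}
By~\eqref{eq:A}, the coefficients of $a^2$ and $b^2$ are at most $1/T=r/(r-1)^2$. With
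$n=\max\{n_+,n_-\}$ we also have
\[
  \sigma+\sigma^2\leq\frac{n(x+K-n)}{x^2}\leq\frac{r}{(r-1)^2}
  =\frac1{r-1}+\frac1{(r-1)^2},
\]
so that $\sigma\leq1/(r-1)$. Inserting these bounds into~\eqref{eq:endpoints} and using
Lemma~\ref{lem:threepoint}, we obtain
\[
  \Lambda_k(h)\leq\frac{r(a^2+b^2)+2ab}{(r-1)^2}\leq\var_{V_k}(g).
\]
By Theorem~\ref{thm:threshold}, $S_x\lnoisy V$. \qed

\section{Proof of Theorem~\ref{thm:region}}\label{app:region}

For any real function $v$ on $G$ with circulant matrix $V$, put
\[
  A_v=S_x^{-1}V,\qquad N_v=(x+K)\diag(v)-A_v^\Tr A_v .
\]
The matrix $A_v$ is circulant and depends linearly on $v$. Circulant matrices on $G$
commute with each other and with their transposes.

\emph{Part (i).} Conjugation by a translation fixes $A_v^\Tr A_v$ and permutes the matrices
$\diag(V_k)$ transitively. The $K$ conditions in Theorem~\ref{thm:threshold}(c) are
therefore all equivalent to $N_v\succeq0$.

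Next, let $v\in\mathcal{L}$ and let $\chi$ be a non-trivial character. Then
$A_v\chi=(\hat v(\chi)/\lambda)\chi$. Apply the inequality $w(A_vg)^2\leq vg^2$
from~\eqref{eq:LMI} to the real and imaginary parts of $\chi$, and add. Since $|\chi|=1$,
this gives $|\hat v(\chi)|^2/\lambda^2\leq1$.

For the other two parts we use the following lemma.

\begin{lemma}\label{lem:segment}
Suppose that $v+t$ and $v-t$ belong to $\mathcal{L}$, and that $v$ lies on its boundary.
Then there is a real function $g\neq0$ such that $\supp g\cap\supp t=\emptyset$ and
$\supp\hat g\cap\supp\hat t=\emptyset$.
\end{lemma}
\begin{proof}
Suppose that $N_v$ is positive definite. Then so is $N_{v'}$ for all nearby $v'$ with sum
one. The diagonal of $N_{v'}$ shows that such $v'$ are positive, so they belong to
$\mathcal{L}$ by part (i), and $v$ is an interior point. Hence there is a $g\neq0$ with
$g^\Tr N_vg=0$. In the identity
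\[
  N_v=\tfrac12N_{v+t}+\tfrac12N_{v-t}+A_t^\Tr A_t ,
\]
all three terms are positive semidefinite. It follows that $N_{v+t}g=N_{v-t}g=0$ and
$A_tg=0$. The last equation says that $\hat t(\chi)\overline{\hat g(\chi)}=0$ for all
$\chi$. As $A_t$ is normal, it also gives $A_t^\Tr g=0$. Therefore
\[
  0=\tfrac12(N_{v+t}-N_{v-t})g
  =(x+K)\diag(t)g-A_v^\Tr A_tg-A_vA_t^\Tr g=(x+K)\diag(t)g ,
\]
so $g$ and $t$ have disjoint supports.
\end{proof}

\emph{Part (ii).} Let $K$ be prime. By \citet[Theorem~1.1]{Ta05}, every non-zero function
$f$ on $G$ satisfies $|\supp f|+|\supp\hat f|\geq K+1$. If the boundary of $\mathcal{L}$
contained a segment, Lemma~\ref{lem:segment} would give non-zero functions $t$ and $g$ with
\[
  2(K+1)\leq\bigl(|\supp t|+|\supp g|\bigr)+\bigl(|\supp\hat t|+|\supp\hat g|\bigr)\leq2K,
\]
which is impossible.

Let $K$ be composite. Choose a subgroup $H$ other than $\{0\}$ and $G$, an element $y\neq0$
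of $H$, and a non-trivial character $\chi$ that equals $1$ on $H$. The linear function
$v\mapsto\operatorname{Re}\hat v(\chi)$ is not constant on the simplex, and by part (i) it
is at most $\lambda$ on $\mathcal{L}$. It equals $\lambda$ at $w$ and at the translate of
$w$ by $y$. The segment joining these two distinct points of $\mathcal{L}$ therefore lies
in its boundary.

\emph{Part (iii).} Let $v\in\mathcal{L}$ satisfy $\lVert v-u\rVert_2=\lVert w-u\rVert_2$. By
Parseval's identity and part (i), $|\hat v(\chi)|=\lambda$ for every non-trivial $\chi$, so
$A_v$ is orthogonal. The condition $N_v\succeq0$ then says that $(x+K)v\geq\one^\Tr$. Hence
the row $\bigl((x+K)v-\one^\Tr\bigr)/x$ of $A_v$ is a distribution of Euclidean norm one.
It is thus a point mass, and $v$ is a translate of $w$. The sphere in question has
dimension $K-2\geq1$ and passes through the positive distribution $w$, so it contains
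infinitely many points of $\mathcal{B}$. This proves $\mathcal{L}\neq\mathcal{B}$.

Finally, suppose that $\mathcal{L}=\mathcal{P}$. This polytope has dimension $K-1\geq2$.
The translates of $w$ are among its vertices, as they lie on the enclosing sphere. Some
translate of $\tilde w$ is a vertex too, because $\mathcal{P}\neq\mathcal{D}$. The graph of
a polytope is connected, so there is an edge joining a translate of $w$ to a translate of
$\tilde w$, and this edge lies in the boundary. Write its endpoints as $v\pm t$. At every
non-trivial character, their Fourier coefficients have moduli
\[
  \frac{x}{K+x}\qquad\text{and}\qquad\frac{x}{K+(K-1)x},
\]
which differ because $K\geq3$. So $\hat t$ vanishes at no non-trivial character. The
function $g$ of Lemma~\ref{lem:segment} is then a non-zero constant, and disjointness of
the supports forces $t=0$. This is a contradiction. \qed

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

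We use two properties of the less noisy order. It is preserved when both channels are
preceded by the same channel, as is clear from~\eqref{eq:KL}. It is also preserved under
tensor products \citep{SuRe14,PoWu17}.

We proceed by induction on the height of the tree, a single vertex being trivial. For a
child of the root, let $P'$ and $P$ be the channels from its label to the leaves of its
subtree, with noise $w$ and $v$, respectively. By induction $P'\lnoisy P$, and hence
$S_xP'\lnoisy S_xP$.

The output of $P$ is in bijection with the pair formed by the label of the first leaf and
the vector $s$ of differences between the other leaf labels and the first. The law of $s$
does not depend on the input. Given $s$, the channel to the first leaf is a circulant
matrix $E_s$. Since $E_s$ commutes with $V$ and $S_x$, \eqref{eq:KL} gives
\begin{align*}
  D(pVP\Vert qVP)&=\sum_s\Pr\{s\}\,D(pE_sV\Vert qE_sV)\\
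  &\leq\sum_s\Pr\{s\}\,D(pE_sS_x\Vert qE_sS_x)=D(pS_xP\Vert qS_xP).
\end{align*}
Thus $S_xP'\lnoisy S_xP\lnoisy VP$. Taking the tensor product over the children, and
preceding it by the channel that copies the root label, completes the induction.

To prove~\eqref{eq:lambdastar}, let $\rho=\rho(v)$ and assume $0<\rho<1/(K-1)$. By Fourier
inversion, $K\min_yv(y)\geq1-(K-1)\rho$. By~\eqref{eq:var}, it follows that
\[
  \var_{V_k}(g)\geq\bigl(1-(K-1)\rho\bigr)\var_u(g).
\]
The first sum in~\eqref{eq:Lambda} is at most the second, which equals $K^2\var_u(h)$.
Parseval's identity gives $\var_u(Vg)\leq\rho^2\var_u(g)$, so
\[
  \Lambda_k(Vg)\leq\frac{x+1}{x^2}\,K^2\rho^2\var_u(g).
\]
Put $\tau=K\rho/\sqrt{1-(K-1)\rho}$. By Theorem~\ref{thm:threshold}, $S_x\lnoisy V$ as soon
as $x^2\geq\tau^2(x+1)$, which holds for $x=\tau+\tau^2$. Together with
Theorem~\ref{thm:region}(i), this yields
\[
  \rho\leq\lambda^\star(V)\leq\frac{\tau+\tau^2}{K}=\rho+O(\rho^2).
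\]
\qed

\begin{thebibliography}{99}

\bibitem[Barankin(1949)]{Ba49}
Edward W. Barankin.
\newblock Locally best unbiased estimates.
\newblock \emph{Annals of Mathematical Statistics}, 20(4):477--501, 1949.

\bibitem[Chapman and Robbins(1951)]{ChRo51}
Douglas G. Chapman and Herbert Robbins.
\newblock Minimum variance estimation without regularity assumptions.
\newblock \emph{Annals of Mathematical Statistics}, 22(4):581--586, 1951.

\bibitem[Csisz\'ar and K\"orner(1978)]{CsKo78}
Imre Csisz\'ar and J\'anos K\"orner.
\newblock Broadcast channels with confidential messages.
\newblock \emph{IEEE Transactions on Information Theory}, 24(3):339--348, 1978.

\bibitem[Gomes and Figueiredo(2023)]{GoFi23}
Andr\'e F. C. Gomes and M\'ario A. T. Figueiredo.
\newblock Orders between channels and implications for partial information decomposition.
\newblock arXiv:2305.06021, 2023.

\bibitem[Gu(2026)]{Gu26}
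Yuzhou Gu.
\newblock Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet.
\newblock arXiv:2606.21699, 2026.

\bibitem[Hirche et~al.(2022)Hirche, Rouz\'e, and Stilck Fran\c{c}a]{HiRoFr22}
Christoph Hirche, Cambyse Rouz\'e, and Daniel Stilck Fran\c{c}a.
\newblock On contraction coefficients, partial orders and approximation of capacities for
quantum channels.
\newblock \emph{Quantum}, 6:862, 2022.

\bibitem[Kairouz et~al.(2015)Kairouz, Oh, and Viswanath]{KaOhVi15}
Peter Kairouz, Sewoong Oh, and Pramod Viswanath.
\newblock The composition theorem for differential privacy.
\newblock In \emph{International Conference on Machine Learning}, 2015.

\bibitem[Kesten and Stigum(1966)]{KeSt66}
Harry Kesten and Bernt P. Stigum.
\newblock Additional limit theorems for indecomposable multidimensional Galton--Watson
processes.
\newblock \emph{Annals of Mathematical Statistics}, 37(6):1463--1481, 1966.

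\bibitem[K\"orner and Marton(1977)]{KoMa77}
J\'anos K\"orner and Katalin Marton.
\newblock Comparison of two noisy channels.
\newblock In \emph{Topics in Information Theory (Keszthely, 1975)}, pages 411--423.
North-Holland, 1977.

\bibitem[Makur(2019)]{Ma19}
Anuran Makur.
\newblock \emph{Information Contraction and Decomposition}.
\newblock Doctoral thesis, Massachusetts Institute of Technology, 2019.

\bibitem[Makur and Polyanskiy(2018)]{MaPo18}
Anuran Makur and Yury Polyanskiy.
\newblock Comparison of channels: Criteria for domination by a symmetric channel.
\newblock \emph{IEEE Transactions on Information Theory}, 64(8):5704--5725, 2018.
arXiv:1609.06877.

\bibitem[Mossel et~al.(2023)Mossel, Sly, and Sohn]{MoSlSo23}
Elchanan Mossel, Allan Sly, and Youngtak Sohn.
\newblock Exact phase transitions for stochastic block models and reconstruction on trees.
\newblock In \emph{ACM Symposium on Theory of Computing}, 2023.

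\bibitem[Ordentlich and Polyanskiy(2022)]{OrPo22}
Or Ordentlich and Yury Polyanskiy.
\newblock Strong data processing constant is achieved by binary inputs.
\newblock \emph{IEEE Transactions on Information Theory}, 68(3):1480--1481, 2022.

\bibitem[Pastore and Gastpar(2018)]{PaGa18}
Adriano Pastore and Michael Gastpar.
\newblock Locally differentially-private randomized response for discrete distribution
learning.
\newblock arXiv:1811.12257, 2018.

\bibitem[Polyanskiy and Wu(2017)]{PoWu17}
Yury Polyanskiy and Yihong Wu.
\newblock Strong data-processing inequalities for channels and Bayesian networks.
\newblock In \emph{Convexity and Concentration}, pages 211--249. Springer, 2017.

\bibitem[Sly(2011)]{Sl11}
Allan Sly.
\newblock Reconstruction for the Potts model.
\newblock \emph{Annals of Probability}, 39(4):1365--1406, 2011.

\bibitem[Sutter and Renes(2014)]{SuRe14}
David Sutter and Joseph M. Renes.
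\newblock Universal polar codes for more capable and less noisy channels and sources.
\newblock In \emph{IEEE International Symposium on Information Theory}, 2014.

\bibitem[Tao(2005)]{Ta05}
Terence Tao.
\newblock An uncertainty principle for cyclic groups of prime order.
\newblock \emph{Mathematical Research Letters}, 12(1):121--127, 2005.

\bibitem[van Dijk(1997)]{vD97}
Marten van Dijk.
\newblock On a special class of broadcast channels with confidential messages.
\newblock \emph{IEEE Transactions on Information Theory}, 43(2):712--714, 1997.

\bibitem[Zhu and Wang(2026)]{ZhWa26}
Chengkai Zhu and Xin Wang.
\newblock Quantum incapacity beyond no-cloning and PPT mechanism.
\newblock Preprint, 2026. Cited from memory, for credit only.

\end{thebibliography}

\end{document}
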